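\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cX{{\mathcal X}}
\def\1{{\bf 1}}
\def\GL{{\rm GL}}
\def\la{\langle}
\def\ra{\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Least order of criticality in low rank tensor learning]
{On the least order of criticality that guarantees stationarity in low rank tensor learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least $k$ for which tensors of bounded Tucker rank admit a smooth parametrization that maps all $k$-th order critical points to stationary points, for every cost function. This question goes back to Levin, Kileel and Boumal. For $d\geq3$ modes and any nontrivial rank bound $r\geq2$, we prove that the answer is $d$, except for $(d,r)=(3,2)$, where it is $4$. The Tucker factorization itself requires $k\geq 2d$. For rank one the answer exceeds $d$, and among analytic parametrizations in high dimension it equals $\lfloor 4d/3\rfloor$.
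\end{abstract}

\maketitle

\section{Introduction and Main Results}

We investigate to what extent the degenerate saddle points in the training of low rank tensor models can be removed by a change of parametrization. For background on such saddles, and on critical points created by a parametrization, see \cite{AG,CGT,FG,HLB,TKB}.
Levin, Kileel and Boumal \cite{LKB} say that a parametrization satisfies ``$k\Rightarrow1$'' if, for every cost, its $k$-th order critical points represent stationary points of the model. Matrix factorization satisfies ``$2\Rightarrow1$'' \cite{HLB}, while the usual tensor factorizations do not \cite{LKB}. It is asked in \cite[Section 6]{LKB} what happens for larger $k$, and which obstructions to ``$k\Rightarrow 1$'' apply to all parametrizations of low rank tensors.
We determine the least attainable $k$ for every Tucker rank $r\geq2$, and for analytic parametrizations of rank one in high dimension; see Theorem \ref{thm-main}. For instance, for tensors with three modes, third order criticality can be made sufficient if and only if $r\geq3$.

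We fix $d\geq3$ and $1\leq r<n$, and let $E:=(\R^n)^{\otimes d}$. For $s\leq n$, we identify $\R^s$ with the span of $e_1,\dots,e_s$ in $\R^n$. Given $x\in E$, let $x_{(i)}\in\R^{n\times n^{d-1}}$ be its flattening along the $i$-th mode, and $W_i(x)$ the range of $x_{(i)}$. We call $\dim W_i(x)$ the rank of $x$ in mode $i$, and write $B\times_ix$ for the action of a matrix $B$ on that mode. The model class is
\[
\cX_r:=\{x\in E\,|\,\dim W_i(x)\leq r\text{ for all }i\}\,.
\]
A mode is {\em deficient} if its rank is less than $r$. Tensors of the form $a_1\otimes\dots\otimes a_d$, including zero, are called {\em decomposable}. The set $\cX_r$ is the image of the Tucker map
\begin{equation}\label{eq-Tucker}
(U_1,\dots,U_d,\Gamma)\mapsto (U_1\otimes\dots\otimes U_d)\Gamma\,,\qquad U_i\in\R^{n\times r},\;\Gamma\in(\R^r)^{\otimes d}.
\end{equation}
Thus, the predictors $\la x,z_1\otimes\dots\otimes z_d\ra$ with $x\in\cX_r$ are the networks which pass each input $z_i\in\R^n$ through a linear layer of width $r$, and combine the results multilinearly. For independent isotropic inputs and a teacher $y\in E$, the $\cL^2$ cost is
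\[
\cC_y[x]=\tfrac12|x-y|^2\,.
\]

Following \cite{LKB}, a {\em lift} of $\cX_r$ is a $C^\infty$ map $\varphi:\cM\to E$ with image $\cX_r$. Here, $\cM$ is a manifold without boundary, of any finite dimension, and not necessarily connected. Let $\cC:E\to\R$ be a smooth cost. A point $x\in\cX_r$ is {\em stationary} if $\la\nabla\cC[x],v\ra\geq0$ for all $v$ in the tangent cone, that is, for all limits of $(x_j-x)/t_j$ with $x_j\in\cX_r$ and $t_j\downarrow0$. A point $\theta\in\cM$ is {\em $k$-critical} if
\[
\cC[\varphi(\gamma(t))]\geq\cC[\varphi(\theta)]-o(t^k)\qquad\text{as }t\downarrow0
\]
for every smooth curve $\gamma$ with $\gamma(0)=\theta$. For $k=1,2$, these are the usual conditions on the gradient and the Hessian.

The {\em order} of a lift is the least $k$, possibly infinite, such that for every smooth cost, all $k$-critical points are mapped to stationary points. We denote by $\kappa^\infty$ the least order of a lift of $\cX_r$, and by $\kappa^\omega\geq\kappa^\infty$ the least order of a real analytic lift.

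\subsection{Comparison model.}
Near a point $\theta_*\in\cM$, we work in a chart and write $\rho:=|\theta-\theta_*|$. The letters $c,C$ denote positive constants. We say that $\varphi$ has a {\em plateau of order $k$} if there are $\theta_*\in\cM$ and $y\in E$ such that $\varphi(\theta_*)$ is not stationary for $\cC_y$, while
\begin{equation}\label{eq-plateau}
\cC_y[\varphi(\theta)]\geq\cC_y[\varphi(\theta_*)]-C\rho^k
\end{equation}
near $\theta_*$. In this case, $\theta_*$ is $(k-1)$-critical, and the order of $\varphi$ is at least $k$.

As a benchmark, take the Tucker map at the point where $\Gamma=0$ and each $U_i$ is the inclusion of $\R^r$, and let $y=e_n^{\otimes d}$. The origin is not stationary, because $ty\in\cX_r$ for all $t$. Since $U_i^Te_n=O(\rho)$,
\[
\cC_y[\varphi(\theta)]-\cC_y[0]\geq c|\Gamma|^2-C\rho^d|\Gamma|\geq-C'\rho^{2d}\,.
\]
Hence, the Tucker map has order at least $2d$. The same holds if the $U_i$ are required to have orthonormal columns.

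\subsection{Criteria for stationarity.}
For $x\in\cX_r$, let $V(x):=V_1\otimes\dots\otimes V_d$, where $V_i=\R^n$ if mode $i$ is deficient, and $V_i=W_i(x)$ otherwise. The tangent cone of $\cX_r$ was determined in \cite{GPY1}. We only need the following consequence.

\begin{lemma}\label{lem-cone}
If $\nabla\cC[x]$ is orthogonal to $V(x)$ and to all tensors $B\times_jx$, then $x$ is stationary. If all modes of $x$ are deficient, then $x$ is stationary only if $\nabla\cC[x]=0$.
\end{lemma}

\begin{proof}
For $x'\in\cX_r$ near $x$, let $\Pi_j(x')$ be the identity if mode $j$ of $x$ is deficient, and the orthoprojector onto $W_j(x')$ otherwise. In the latter case, $W_j(x')$ is spanned by a fixed choice of $r$ columns of $x'_{(j)}$. Hence $\Pi_j(x')-\Pi_j(x)=O(|x'-x|)$. Expanding $x'=(\bigotimes_j\Pi_j(x'))x'$ gives
\[
x'-x=\Big(\bigotimes_j\Pi_j(x)\Big)(x'-x)+\sum_j\big(\Pi_j(x')-\Pi_j(x)\big)\times_jx+O(|x'-x|^2)\,,
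\]
which proves the first claim. If all modes are deficient, then $x\pm tv\in\cX_r$ for every decomposable $v$, and such $v$ span $E$.
\end{proof}

Our upper bounds rely on the next observation.

\begin{lemma}\label{lem-descent}
Let $p\geq1$ and $0\leq q\leq p$, let $\theta$ be $(p+q)$-critical, and put $x=\varphi(\theta)$. Let $h$ be an $E$-valued polynomial of degree at most $q$. Assume that for each $\epsilon>0$, there is a smooth curve starting at $\theta$ along which
\begin{equation}\label{eq-curve}
\varphi=x+\epsilon t^ph(t)+o(t^{p+q})\,.
\end{equation}
Then, the lowest nonzero coefficient of $\la\nabla\cC[x],h(t)\ra$, if there is one, is positive. If such curves also exist for $\epsilon<0$, then $\la\nabla\cC[x],h(t)\ra=0$ for all $t\in\R$.
\end{lemma}

\begin{proof}
Along the curve, the cost changes by
\[
\epsilon t^p\la\nabla\cC[x],h(t)\ra+\tfrac12\epsilon^2t^{2p}\la h(0),\nabla^2\cC[x]h(0)\ra+o(t^{p+q})\,.
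\]
If $at^j$ is the lowest nonzero term of $\la\nabla\cC[x],h(t)\ra$, this expansion begins with $(\epsilon a+O(\epsilon^2))t^{p+j}$, where $j\leq q$. Taking $|\epsilon|$ small gives $\epsilon a>0$.
\end{proof}

At a critical point of the $\cL^2$ cost, the residual lies in the cokernel of the Jacobian of the parametrization; see \cite{CM} for a discussion in underparametrized networks. We obtain plateaus by choosing residuals which the higher derivatives also fail to detect.

\begin{lemma}\label{lem-plateau}
Assume that all modes of $x_*=\varphi(\theta_*)$ are deficient. Let $f$ be smooth near $x_*$, with $f(x_*)=0$ and $\nabla f(x_*)\neq0$. If $f\circ\varphi\geq-C(|\varphi-x_*|^2+\rho^k)$ near $\theta_*$, then $\varphi$ has a plateau of order $k$.
\end{lemma}

\begin{proof}
Let $y=x_*-\epsilon\nabla f(x_*)$ with $\epsilon>0$. By Lemma \ref{lem-cone}, $x_*$ is not stationary for $\cC_y$. By Taylor's theorem,
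$\cC_y[x]-\cC_y[x_*]\geq(\tfrac12-C\epsilon)|x-x_*|^2+\epsilon f(x)$.
For small $\epsilon$, this implies \eqref{eq-plateau}.
\end{proof}

\subsection{Obstructions common to all lifts.}

\subsubsection{Maps with decomposable values}
Let $\psi$ be a smooth map, defined near $\theta_*$, with decomposable values in $\R^{m_1}\otimes\dots\otimes\R^{m_d}$. We assume that $m_i\geq2$ for all $i$, and that $\psi(\theta_*)=0$. We call $\psi$ {\em $k$-degenerate} at $\theta_*$ if there is a tensor $w\neq0$ such that, near $\theta_*$,
\[
|\la w,\psi\ra|\leq C(|\psi|^2+\rho^k)\,.
\]
If the Taylor series of $\psi$ vanishes, this holds for all $k$.

Otherwise, the Taylor series is decomposable over the fraction field of the ring of formal power series, since the $2\times2$ minors of its flattenings vanish. This ring is a unique factorization domain. We may therefore write the series as $g\,a_1\otimes\dots\otimes a_d$, where each $a_i$ is {\em primitive}, meaning that its entries are power series without a common factor. A tensor product of primitive vectors is primitive, so the scalar $g$ is a power series as well. Absorbing it into one factor gives
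\begin{equation}\label{eq-factor}
\psi=a_1\otimes\dots\otimes a_d\,.
\end{equation}
By Borel's theorem, we may regard the $a_i$ as smooth maps. Then \eqref{eq-factor} holds up to an error which is $O(\rho^k)$ for every $k$, and which we omit from the notation. If $\psi$ is analytic, the same argument applies to convergent power series, and \eqref{eq-factor} is exact with analytic $a_i$.

Given any factorization \eqref{eq-factor}, let $L_i:=Da_i(\theta_*)$. We distinguish three types of factors, and choose a vector $w_i\neq0$ for each.
\begin{itemize}
\item Type 0: $a_i(\theta_*)\neq0$. We take $w_i\perp a_i(\theta_*)$, so that $|\la w_i,a_i\ra|\leq C\rho|a_i|$.
\item Type 1: $a_i(\theta_*)=0$ and $L_i$ is onto. We take any $w_i$, so that $|\la w_i,a_i\ra|\leq C\rho$.
\item Type 2: $a_i(\theta_*)=0$ and $L_i$ is not onto. We take $w_i$ orthogonal to the range of $L_i$, so that $|\la w_i,a_i\ra|\leq C\rho^2$.
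\end{itemize}

Because of the omitted error, zeros of the $a_i$ need not be zeros of $\psi$. Two facts will produce true zeros. We call a zero of a map {\em regular} if the derivative there is onto.
\begin{itemize}
\item[(Z1)] Let $F$ be smooth, with $F(\theta)=F_0(\theta-\theta_*)+O(\rho^{\alpha+1})$ for a homogeneous polynomial map $F_0$ of degree $\alpha$. If $F_0$ has a regular zero $v$, then $F$ has regular zeros arbitrarily close to $\theta_*$. This is the implicit function theorem for the smooth map $t^{-\alpha}F(\theta_*+t\xi)$ at $(t,\xi)=(0,v)$.
\item[(Z2)] Let $\Psi$ be a smooth matrix valued map of rank at most one, with at least two rows, and let $F=\Psi b$ with $b$ smooth. Then $\Psi$ vanishes at each regular zero of $F$. Indeed, $F\wedge G\equiv0$ for every column $G$ of $\Psi$. Differentiating at a regular zero shows that $\xi\wedge G=0$ there for all $\xi$.
\end{itemize}

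\begin{lemma}\label{lem-smooth}
In this setting, the following holds.
\begin{enumerate}
\item[(i)] $\psi$ is $d$-degenerate at $\theta_*$.
\item[(ii)] If some factor has type 2, or if $D\psi(\theta_*)\neq0$, then $\psi$ is $(d+1)$-degenerate at $\theta_*$.
\item[(iii)] Assume that $a_1$ has type 1, and that $\psi$ is not $(d+1)$-degenerate at $\theta_*$. Then, for some constant vector $b$, the map $\psi_{(1)}b$ has regular zeros arbitrarily close to $\theta_*$. At these points, $\psi=0$ and $D\psi\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $w=\bigotimes_iw_i$, we have $\la w,\psi\ra=O(\rho^d)$. A factor of type 2 improves this to $O(\rho^{d+1})$. If $D\psi(\theta_*)\neq0$, then $d-1$ factors have type 0, so that
\[
|\la w,\psi\ra|\leq C\rho^{d-1}|\psi|\leq C(|\psi|^2+\rho^{2d-2})\,.
\]
Since $2d-2\geq d+1$, this proves (i) and (ii).

In (iii), no factor has type 2. Suppose that $\ker L_1\subset\ker L_j$ for another factor $a_j$ of type 1. Then $L_j=BL_1$ with $B$ onto. For a nonzero alternating form $\omega$ on $\R^{m_j}$, we get $\omega(Ba_1,a_j)=O(\rho^3)$. Using the nonzero bilinear form $\omega(B\,\cdot\,,\cdot)$ in place of $w_1\otimes w_j$ gives $\la w,\psi\ra=O(\rho^{d+1})$, contrary to the assumption.

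Hence, there is $v\in\ker L_1$ with $L_jv\neq0$ for all other factors of type 1. The leading homogeneous part of $\psi$ is $L_1\xi\otimes b(\xi)$ with $b(v)\neq0$. That of $\psi_{(1)}b(v)$ is $\la b(\xi),b(v)\ra L_1\xi$, which has a regular zero at $v$. The claim follows from (Z1) and (Z2).
\end{proof}

\subsubsection{The rank one case}

\begin{theorem}\label{thm-low-1}
Every lift of $\cX_1$ has a plateau of order $d+1$. Every analytic lift of $\cX_1$ has a plateau of order $\lfloor4d/3\rfloor$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem-plateau} with $f=\la w,\cdot\ra$, it suffices to find a zero at which $\psi=\varphi$ is degenerate of the stated order. If a given zero is not $(d+1)$-degenerate, then some factor has type 1. Parts (iii) and (ii) of Lemma \ref{lem-smooth} then yield another zero which is $(d+1)$-degenerate.

Now let $\varphi$ be analytic. We may assume that it has a finite order of vanishing at each of its zeros, and we choose a zero $\theta_*$ at which this order is minimal. The order of vanishing of $\varphi$ is the sum of those of the factors in \eqref{eq-factor}, and each of these is upper semicontinuous.

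Let $a_i$ and $a_j$ have type 1. A point near $\theta_*$ with $a_i=0$ and $a_j\neq0$ would be a zero of $\varphi$ of smaller order. Thus, $a_j$ vanishes on $\{a_i=0\}$. Taking the entries of $a_i$ as part of a coordinate system, we obtain $a_j=B(\theta)a_i$ with $B$ smooth. The square matrix $B(\theta_*)$ is invertible, because $L_j$ is onto. For a nonzero alternating form $\omega$, it follows that
\begin{equation}\label{eq-pair}
|\omega(B(\theta_*)a_i,a_j)|\leq C\rho|a_i||a_j|\leq C'\rho^3\,.
\end{equation}

Let $d_0$ and $d_2$ count the factors of types 0 and 2. We group the factors of type 1 into $d_1$ pairs, with $e\in\{0,1\}$ left over, so that $d=d_0+2d_1+d_2+e$. Let $w$ be the tensor product of the forms in \eqref{eq-pair} for the pairs, and of the $w_i$ for all other factors. Then,
\[
|\la w,\varphi\ra|\leq C\rho^\mu\qquad\text{and}\qquad|\la w,\varphi\ra|\leq C\rho^\nu|\varphi|\leq C(|\varphi|^2+\rho^{2\nu})\,,
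\]
where $\mu=d_0+3d_1+2d_2+e$ and $\nu=d_0+d_1$. Since $\mu+\nu=2d-e$,
\[
\max\{\mu,2\nu\}\geq\tfrac23(\mu+\nu)\geq\tfrac13(4d-2)\,.
\]
The left hand side is an integer, and is therefore at least $\lfloor4d/3\rfloor$.
\end{proof}

\subsubsection{The higher rank case}

\begin{theorem}\label{thm-low-r}
Let $r\geq2$. Every lift of $\cX_r$ has a plateau of order $d$. If $(d,r)=(3,2)$, every lift has a plateau of order $4$.
\end{theorem}

\begin{proof}
Let $x_*=\sum_{j<r}e_j^{\otimes d}=\varphi(\theta_*)$, and let $Y$ be the span of $e_r,\dots,e_n$, so that $\dim Y\geq2$. For $x$ near $x_*$, let $P_i(x):\R^n\to Y$ be the projection along the span of the $r-1$ columns of $x_{(i)}$ with indices $(j,\dots,j)$, $j<r$. It depends smoothly on $x$. For $x\in\cX_r$, the matrix $P_i(x)x_{(i)}$ has rank at most one.

For a set $J$ of at least $d-1$ modes, let $P_J(x)$ act as $P_i(x)$ on the modes $i\in J$, and as the identity on any other mode. Then $S_J(x):=P_J(x)x$ is decomposable for $x\in\cX_r$. If $x'$ is near $x_*$ and has rank $r-1$ in all modes, then $P_i(x')$ annihilates $W_i(x')$. Since $|J|\geq2$, we obtain
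\begin{equation}\label{eq-Schur}
S_J(x)=P_J(x')(x-x')+O(|x-x'|^2)\,.
\end{equation}
So $x'$ is a regular zero of $S_J$. By Lemma \ref{lem-plateau} with $f=\la w,S_J\ra$, there is a plateau of order $k$ whenever $S_J\circ\varphi$ is $k$-degenerate at a preimage of such an $x'$. The first claim thus follows from Lemma \ref{lem-smooth}(i).

Let now $(d,r)=(3,2)$, and suppose that there is no plateau of order $4$. Then $S_J\circ\varphi$ is not $4$-degenerate at any $\theta$ near $\theta_*$ with $\varphi(\theta)$ decomposable. By Lemma \ref{lem-smooth}(ii), no factor of type 2 occurs at $\theta_*$, and
\begin{equation}\label{eq-nolin}
D(S_J\circ\varphi)(\theta)=0\quad\text{if $\theta$ is near $\theta_*$ and $\varphi(\theta)$ is decomposable.}
\end{equation}
Write the Taylor series of $S_{123}\circ\varphi$ as $g\,a_1\otimes a_2\otimes a_3$ with primitive $a_i$. If $g(\theta_*)=0$, then $ga_1$ has type 2. Hence $g$ is a unit, and we may take $g=1$. Applying $P_1$ to $S_{23}$ gives $S_{123}$. As $a_2\otimes a_3$ is primitive, it follows that
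\[
S_{23}\circ\varphi=\tilde a_1\otimes a_2\otimes a_3\,,\qquad P_1\tilde a_1=a_1\,,
\]
for a vector $\tilde a_1$ of power series. We define $\tilde a_2,\tilde a_3$ in the same way from $S_{13},S_{12}$.

{\em Case 1: some $\tilde a_l$, say $\tilde a_1$, vanishes at $\theta_*$.}
Then it has type 1. Lemma \ref{lem-smooth}(iii) for $\psi=S_{23}\circ\varphi$ gives a regular zero $\theta$ of $F=\psi_{(1)}b$, with $\psi(\theta)=0$ and $D\psi(\theta)\neq0$. It is also a regular zero of $P_1F$, which is a combination of the columns of $P_1\varphi_{(1)}$ with smooth coefficients. By (Z2), $\varphi(\theta)$ has rank one in mode 1, that is, $\varphi(\theta)=z\otimes M$ for a matrix $M$. The equation $\psi(\theta)=0$ says that the Schur complement of $M_{11}$ in $M$ vanishes. So $\varphi(\theta)$ is decomposable, contradicting \eqref{eq-nolin}.

{\em Case 2: no $\tilde a_l$ vanishes at $\theta_*$.}
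By \eqref{eq-nolin} at $\theta_*$, all $a_i$ have type 1. Hence $\tilde a_l(\theta_*)$ is a nonzero multiple of $e_1$. Let $T_{ij}(x)\in Y\otimes Y$ be the contraction of $S_{ij}(x)$ with $e_1$ in the remaining mode $l$. Then,
\[
T_{ij}\circ\varphi=g_l\,a_i\otimes a_j\,,\qquad g_l(\theta_*)\neq0\,.
\]
By \eqref{eq-Schur}, $x_*$ is a regular zero of $(T_{12},T_{13},T_{23})$. Therefore, for any bilinear forms $\beta_{ij}$, not all zero, there is $f$ with $f(x_*)=0$, $\nabla f(x_*)\neq0$ and
\begin{equation}\label{eq-beta}
f\circ\varphi=\sum_{i<j}(1+O(\rho))\,\beta_{ij}(a_i,a_j)\,.
\end{equation}
By Lemma \ref{lem-plateau}, no such expression is bounded below by $-C\rho^4$.

First, each pair $(L_i,L_j)$ maps onto $Y\oplus Y$. Otherwise, there are nonzero linear forms with $\ell(a_i)-\ell'(a_j)=O(\rho^2)$, and then $\ell(a_i)\ell'(a_j)\geq-C\rho^4$.

Next, suppose that $L_1v=L_2v=0$ and $L_3v\neq0$ for some $v$. The map $(T_{13}L_3v,T_{23}L_3v)\circ\varphi$ has the leading part
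\[
\la L_3\xi,L_3v\ra\,\big(g_2(\theta_*)L_1\xi,\;g_1(\theta_*)L_2\xi\big)\,,
\]
with a regular zero at $v$. By (Z1), the map itself has a regular zero $\theta$ near $\theta_*$. By (Z2), $\varphi(\theta)$ has rank one in modes 1 and 2, and is thus decomposable. This contradicts \eqref{eq-nolin}.

We conclude that $L_3=B_1L_1+B_2L_2$. Both $B_i$ are invertible, because $(L_2,L_3)$ and $(L_1,L_3)$ are onto. We choose the three terms $\beta_{ij}(a_i,a_j)$ to be $\la B_1a_1,a_3\ra$, $\la B_2a_2,a_3\ra$ and $-2\la B_1a_1,B_2a_2\ra$. Since $a_3=B_1a_1+B_2a_2+O(\rho^2)$, \eqref{eq-beta} becomes
\[
|B_1a_1|^2+|B_2a_2|^2+O(\rho^2)(|a_1|+|a_2|)\geq-C\rho^4\,.
\]
This contradiction completes the proof.
\end{proof}

\subsection{Construction of lifts of least order.}
We use maps of the form
\begin{equation}\label{eq-form}
\varphi(A,\zeta)=(A_1\otimes\dots\otimes A_d)\,\chi(\zeta)\,,\qquad A_i\in\GL(n)\,,
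\end{equation}
where $\chi$ is a polynomial map into $\cX_r$. The linear automorphism $\bigotimes_iA_i$ preserves $\cX_r$, and can be absorbed into the cost. When examining a given point, we may thus assume that $A_i=\1$. At a 1-critical point with image $x$, variation of the $A_j$ shows that $\nabla\cC[x]\perp B\times_jx$ for all $B$ and $j$. By Lemma \ref{lem-cone}, it only remains to prove that $\nabla\cC[x]\perp V(x)$.

\subsubsection{The rank one case}

\begin{theorem}\label{thm-up-1}
The set $\cX_1$ has an analytic lift of order at most $\lfloor4d/3\rfloor+2$. If $d\leq5$ or $n\geq d^2$, it has one of order at most $\lfloor4d/3\rfloor$.
\end{theorem}

\begin{proof}
Suppose that $Q_1,\dots,Q_\ell$ are homogeneous polynomial maps of a common vector variable $u$, with values in $\R^n$, which vanish only at $u=0$. Let $p$ be the degree of $Q=Q_1\otimes\dots\otimes Q_\ell$. Assume that $d-\ell\leq p$, and that
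\begin{equation}\label{eq-posspan}
\text{every nonzero linear form is negative at some value of $Q$.}
\end{equation}
Then $\chi(u)=Q(u)\otimes e_1^{\otimes(d-\ell)}$ defines a lift \eqref{eq-form} of $\cX_1$. We claim that its order is at most $p+d-\ell$.

If $u\neq0$, then $V(x)$ is spanned by $x=\1\times_1x$, and 1-criticality suffices. Let $u=0$ and $\nabla\cC[0]\neq0$. For suitable vectors $v_j$, the contraction of $\nabla\cC[0]$ with $\bigotimes_{j>\ell}(e_1+t(v_j-e_1))$ is a nonzero polynomial in $t$. Let $w$ be its lowest nonzero coefficient, and choose $b$ with $\la w,Q(b)\ra<0$. The curves
\[
u=\epsilon^{1/p}tb\,,\qquad A_j=\1+t(v_j-e_1)e_1^T\quad(j>\ell)
\]
satisfy \eqref{eq-curve} with $q=d-\ell$. By Lemma \ref{lem-descent}, the point is not $(p+q)$-critical. This proves the claim.

Let $\tau=\lfloor d/3\rfloor$, so that $d\leq3\tau+2$ and $d+\tau=\lfloor4d/3\rfloor$. For the first assertion, take $\ell=\tau$ and $u=(\sigma,u_1,\dots,u_\tau)\in\R\times(\R^{n-1})^\tau$. Put $z_i=8\sigma u_i/|u|^2$, and
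\[
Q_1=|u|^4(1-|z_1|^2,2z_1)\,,\qquad Q_i=|u|^2(1,z_i)\quad(2\leq i\leq\tau)\,.
\]
These are polynomials which vanish only at $u=0$, and $p=2\tau+2\geq d-\ell$. The vector $(z_1,\dots,z_\tau)$ ranges over the ball of radius 4. A nonzero linear form has a nonzero contraction with $Q_2\otimes\dots\otimes Q_\tau$ for some small $z_2,\dots,z_\tau$. Moreover, the vectors $(1-|z_1|^2,2z_1)$ with $|z_1|\leq2$ positively span $\R^n$. Hence \eqref{eq-posspan} holds, and the order is at most $d+\tau+2$.

For the second assertion, take $\ell=\tau+1$, $u\in\R^n$, $Q_1(u)=u$, and quadratic maps $Q_2,\dots,Q_\ell$. Then $p=2\tau+1\geq d-\ell$ and $p+d-\ell=d+\tau$. As $p$ is odd, \eqref{eq-posspan} holds if the entries of $Q$ are linearly independent polynomials. If $d\leq5$, then $\tau=1$, and we can use
\begin{equation}\label{eq-Q2}
Q_2(u)=(u_1^2,\dots,u_{n-1}^2,|u|^2)\,.
\end{equation}

Let $d\geq6$ and $n\geq d^2$, and let $m$ be minimal with $m(m+1)/2\geq n$. Then $2\tau m\leq\frac23\sqrt n(\sqrt{2n}+\frac12)\leq n$. So there are $2\tau$ disjoint blocks $u'_{[i]},u''_{[i]}$, $2\leq i\leq\ell$, of $m$ coordinates of $u$ each. The remaining coordinates form one further block. With distinct quadratic monomials $\mu_1,\dots,\mu_n$ in $m$ variables, put
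\[
Q_{i,k}(u)=\mu_k(u'_{[i]})+\mu_k(u''_{[i]})\,.
\]
Given an entry $u_j\prod_iQ_{i,k_i}$ of $Q$, select for each $i$ one of its two blocks which does not contain $u_j$. The corresponding monomial occurs in no other entry. Indeed, its only block of odd degree has degree one, which determines $j$, and the remaining factors determine the $k_i$. Thus, the entries are independent.

Independence is a Zariski open condition on $(Q_2,\dots,Q_\ell)$, and so it holds on a dense set. In particular, it holds for some choice in which each $Q_i$ has a positive definite entry. These $Q_i$ vanish only at $u=0$, as required.
\end{proof}

\subsubsection{The higher rank case}
For $r\geq2$, individual factors may vanish, provided that the other modes retain full rank. We arrange for the sets on which the factors degenerate to be mutually tangent, and to be disjoint away from the origin.

\begin{theorem}\label{thm-up-r}
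Let $r\geq2$. Then $\cX_r$ has an analytic lift of order at most $d$ if $(d,r)\neq(3,2)$, and of order at most $4$ if $(d,r)=(3,2)$.
\end{theorem}

\begin{proof}
Let $x_*\in\cX_r$ have ranks $s=(s_1,\dots,s_d)$, and let $I$ be its set of deficient modes. We give a polynomial map into $\cX_r$, depending only on $s$, and an open neighborhood of a preimage of $x_*$ on which the bound on the order holds. Let $\cM_s$ be the union of these neighborhoods for fixed $s$. After adding dummy variables to equalize dimensions, the finite disjoint union of the $\cM_s$ gives the lift. In view of \eqref{eq-form}, we may assume in Steps 2--4 that $x_*=G_*\in\bigotimes_i\R^{s_i}$.

\smallskip
{\em Step 1: $|I|\leq1$.}
We use the Tucker map on the open set where its value $x$ has at most one deficient mode, and show that 2-critical points there are mapped to stationary points. Variation of $U_j$ gives $\nabla\cC[x]\perp B\times_jx$. If no mode is deficient, variation of $\Gamma$ gives $\nabla\cC[x]\perp V(x)$.

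If only mode 1, say, is deficient, we argue as for matrices \cite{HLB,LKB}. There is a unit vector $\xi\in\R^r$ with $U_1\xi=0$ or $\xi^T\Gamma_{(1)}=0$. Consider the curve $(U_1+\alpha t\,v\xi^T,\,\Gamma+\beta t\,\xi\otimes H)$, with arbitrary $v$ and $H$. Take $(\alpha,\beta)=(\epsilon,1)$ in the first case, and $(1,\epsilon)$ in the second. Then \eqref{eq-curve} holds with $p=q=1$ and $h'(0)=v\otimes(U_2\otimes\dots\otimes U_d)H$. These tensors span $V(x)$, and Lemma \ref{lem-descent} applies.

\smallskip
{\em Step 2: $|I|=2$, say $I=\{1,2\}$.}
We obtain order at most 3. Note that $s_1,s_2\geq1$. We write $\R^N=(\R^r)^{\otimes(d-2)}$ for the other modes, where $N\geq r$. For $i=1,2$, put $\delta_i=r-s_i$ and $m=n-r+1$.

For $a\in\R^m$ and $z\in\R^{\delta_i}$, let $a*z\in\R^{n-s_i}$ be their convolution, that is, their product as coefficient vectors of polynomials. We define
\[
\Lambda_i(a):\R^{s_i\times m}\oplus\R^{\delta_i}\to\R^{s_i}\oplus\R^{n-s_i}=\R^n\,,\qquad\Lambda_i(a)(B,z)=(Ba,\,a*z)\,.
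\]
This depends linearly on $a$. For $a\neq0$, its range is $\R^{s_i}\oplus(a*\R^{\delta_i})$, of dimension $r$. As $a$ varies, these ranges span $\R^n$. Let
\[
\chi=G+(\Lambda_1(a_1)\otimes\Lambda_2(a_2)\otimes\1)Z+\sum_{i=1}^2|a_i|^4\,\Lambda_i(a_i)\times_iR_i\,.
\]
The variables are $a_1,a_2\in\R^m$, a tensor $Z$ in the domain of $\Lambda_1\otimes\Lambda_2\otimes\1$, and
\[
G\in\R^{s_1}\otimes\R^{s_2}\otimes\R^N,\quad R_1\in\R^{\delta_1}\otimes\R^{s_2}\otimes\R^N,\quad R_2\in\R^{s_1}\otimes\R^{\delta_2}\otimes\R^N.
\]
Since $W_i(\chi)\subset\R^{s_i}\oplus(a_i*\R^{\delta_i})$ for $i=1,2$, we have $\chi\in\cX_r$.

At the base point, we take $a_1=a_2=0$ and $G=G_*$. We take $Z=Z_*\in\R^{\delta_1}\otimes\R^{\delta_2}\otimes\R^N$ of rank $\delta_i$ in mode $i=1,2$. We choose $R_i$ such that its $\delta_i$ slices in mode $i$, together with the $s_i$ slices of $G_*$, are linearly independent. All of this is possible because $N\geq r$.

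Near the base point, the deficient modes of $x=\chi$ are exactly the $i\in\{1,2\}$ with $a_i=0$. If $a_1$ or $a_2$ vanishes, the term containing $Z$ is absent, and this follows from the choice of $G_*$ and the $R_i$. Otherwise, we identify $a_i*\R^{\delta_i}$ with $\R^{\delta_i}$ by convolution with $a_i$. Then $\chi$ is close to $G_*+Z_*$, which has rank $r$ in every mode.

If $a_1,a_2\neq0$, variation of $Z$ gives $\nabla\cC[x]\perp V(x)$. Otherwise, let $p\in\{1,2\}$ be the number of vanishing $a_i$. We replace these by $tb_i$, multiply one of them by $\epsilon$, and replace $Z$ by $Z+t(Z'-Z)$. Then \eqref{eq-curve} holds with $q=1$ and an error $O(t^5)$. As the $b_i$ and $Z'$ vary, $h(1)$ spans $V(x)$, and Lemma \ref{lem-descent} applies.

\smallskip
{\em Step 3: $|I|\geq3$ and $(d,r)\neq(3,2)$.}
Choose $I_0\subset I$ of odd cardinality $p$, with $|I\setminus I_0|\leq1$, so that $p\geq3$. Let $u=(\sigma,(u_i)_{i\in I_0})$, where $\sigma\in\R$ and $u_i\in\R^{n-1}$. We put
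\begin{equation}\label{eq-vi}
v_i(u)=(u_i,\,\sigma+i|u|^4)\in\R^n\quad(i\in I_0)\,,\qquad v_i(u)=e_r\quad(i\notin I_0)\,,
\end{equation}
where the coefficient $i$ is the number of the mode. Let $U_i(u)$ be the matrix with columns $e_1,\dots,e_{r-1},v_i(u)$, and define
\begin{equation}\label{eq-chi}
\chi=\Big(\bigotimes_iU_i(u)\Big)\Gamma\,,\qquad\Gamma=G+e_r^{\otimes I}\otimes H+\eta\,G'\,,\qquad\eta=|u|^{2d}\,.
\end{equation}
The variables are $u$, $G\in\bigotimes_i\R^{s_i}$, $G'\in(\R^r)^{\otimes d}$, and $H\in\bigotimes_{j\notin I}\R^r$. If $|I|=d$, we fix $H=1$ instead.

For a mode $i$ and distinct $k,l\in I\setminus\{i\}$, let $\Gamma^{i,kl}$ be the submatrix of $\Gamma_{(i)}$ formed by the columns whose indices in modes $k$ and $l$ are less than $r$. The number of these columns satisfies
\begin{equation}\label{eq-count}
(r-1)^2r^{d-3}\geq r\,,
\end{equation}
precisely because $r\geq2$ and $(d,r)\neq(3,2)$. They include all nonzero columns of $(G_*)_{(i)}$, so the first $s_i$ rows of $G_*^{i,kl}$ are independent. By \eqref{eq-count}, a generic $G'_*$ has the property that these rows and the last $r-s_i$ rows of $(G'_*)^{i,kl}$ are independent, for all such $i,k,l$. We work near $(u,G,G')=(0,G_*,G'_*)$.

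Let first $u\neq0$. At most one of the numbers $\sigma+i|u|^4$ vanishes. Hence, there is $l\in I_0$ such that $U_i(u)$ is injective for all $i\neq l$. Fix $i\neq l$, and choose $k\in I\setminus\{i,l\}$. The term containing $H$ does not contribute to $\Gamma^{i,kl}$. After division of its last $r-s_i$ rows by $\eta$, this matrix is close to a fixed matrix of rank $r$. If $U_l(u)$ is injective, it follows that $\chi$ has rank $r$ in mode $i$.

If $U_l(u)$ is not injective, then $v_l(u)\in\R^{r-1}$. Applying $U_l(u)$ then adds $O(|u|)$ times the $r$-th slice of $\Gamma$ in mode $l$ to the other slices. Where the index in mode $k$ is less than $r$, that slice comes from $\eta G'$ alone. Thus $\Gamma^{i,kl}$ changes by $O(\eta|u|)$, and the conclusion is the same. In either case, only mode $l$ can be deficient.

Furthermore, the map from our variables to $(A_1U_1(u),\dots,A_dU_d(u),\Gamma)$ is a submersion. Indeed, $v_l$ is a submersion for small $u$, so that $(A_l,u)$ produces every variation of $A_lU_l(u)$. The other matrices can then be varied independently through the $A_i$, and $\Gamma$ through $G'$. Since curves lift through submersions, Step 1 shows that 2-criticality suffices at these points.

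Let now $u=0$. Then $x=G$, and its set of deficient modes is $I$. For $\epsilon\in\R$ and $b=(\beta,(b_i)_{i\in I_0})$, we consider the curve
\[
u=\epsilon^{1/p}tb\,,\qquad A_j=\1+t(v-e_r)e_r^T\quad(j\in I\setminus I_0)\,,\qquad H(t)=H+t(H'-H)\,,
\]
where $H(t)=1$ if $|I|=d$. The root $\epsilon^{1/p}$ is real because $p$ is odd, and $A_j$ fixes $G$ because $s_j<r$. Along this curve, $\varphi=x+\epsilon t^ph(t)+O(t^{p+3})$, with
\[
h(t)=\bigotimes_{i\in I_0}(b_i,\beta)\otimes\bigotimes_{j\in I\setminus I_0}\big(e_r+t(v-e_r)\big)\otimes H(t)\,.
\]
The degree of $h$ is at most $q:=\min\{|I|+1,d\}-p$. We have $q\leq2<p$ and $p+q\leq d$. The entries of $\bigotimes_{i\in I_0}(b_i,\beta)$ are distinct monomials in $b$. Therefore, $h(1)$ spans $V(x)$ as $b,v,H'$ vary. By Lemma \ref{lem-descent}, $d$-criticality implies $\nabla\cC[x]\perp V(x)$.

\smallskip
{\em Step 4: $|I|=3$ and $(d,r)=(3,2)$.}
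We use \eqref{eq-chi} with $H=1$, but replace \eqref{eq-vi} by
\[
u\in\R^n\,,\qquad v_1(u)=u\,,\qquad v_2(u)=Q_2(u)\,,\qquad v_3(u)=e_2\,,
\]
with $Q_2$ from \eqref{eq-Q2}. The base point is $(u,G,G')=(0,G_*,e_1^{\otimes3})$. Here, either $s=(0,0,0)$ and $G=0$, or $G$ stays near a nonzero multiple of $e_1^{\otimes3}$.

For small $u\neq0$, the matrices $U_2(u)$ and $U_3(u)$ are injective. Contract the first mode of $\Gamma$ with $(1,\lambda)$, where $|\lambda|=|u|$. The resulting $2\times2$ matrix has an upper left entry of modulus at least $c\eta$, off-diagonal entries $O(\eta)$, and lower right entry $\lambda+O(\eta)$. Since $\eta=|u|^6$, it is invertible. Now either $U_1(u)$ is injective, or $u=\lambda e_1$ and $U_1(u)$ performs exactly this contraction. In both cases, $\chi$ has rank 2 in modes 2 and 3. As in Step 3, we conclude by means of Step 1.

At $u=0$, we use the curves $u=\epsilon^{1/3}tb$, $A_3=\1+t(v-e_2)e_2^T$. They give
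\[
\varphi=x+\epsilon t^3\,b\otimes Q_2(b)\otimes\big(e_2+t(v-e_2)\big)+O(t^6)\,.
\]
The tensors $b\otimes Q_2(b)\otimes v$ span $E$. By Lemma \ref{lem-descent} with $p=3$ and $q=1$, 4-criticality implies $\nabla\cC[x]=0$.
\end{proof}

\subsection{Comparison with the lifts from \cite{GPY2,LKB}.}
Combining the obstructions and the constructions, we obtain our main theorem.

\begin{theorem}\label{thm-main}
Let $d\geq3$ and $1\leq r<n$. The least orders of lifts of $\cX_r$ are as follows.
\begin{enumerate}
\item[(a)] If $r\geq2$ and $(d,r)\neq(3,2)$, then $\kappa^\infty=\kappa^\omega=d$.
\item[(b)] If $(d,r)=(3,2)$, or if $r=1$ and $d\leq5$, then $\kappa^\infty=\kappa^\omega=d+1$.
\item[(c)] If $r=1$, then $\kappa^\infty\geq d+1$ and $\lfloor4d/3\rfloor\leq\kappa^\omega\leq\lfloor4d/3\rfloor+2$. If in addition $n\geq d^2$, then $\kappa^\omega=\lfloor4d/3\rfloor$.
\end{enumerate}
The lower bounds remain valid if only the $\cL^2$ costs $\cC_y$ are admitted.
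\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{thm-low-1} and \ref{thm-low-r}, and plateaus involve only $\cL^2$ costs. The upper bounds are Theorems \ref{thm-up-1} and \ref{thm-up-r}. For $3\leq d\leq5$, we have $\lfloor4d/3\rfloor=d+1$.
\end{proof}

\begin{remark}
For $r=1$ and $d\geq6$, we have not determined $\kappa^\infty$, and if $n<d^2$, we have determined $\kappa^\omega$ only up to an additive error of $2$. The lower bounds concern the worst case over teachers $y$. The lifts in Theorem \ref{thm-up-r} have disconnected domains and are not proper, and we make no claim about the convergence of algorithms on them.
\end{remark}

The closest earlier results concern second order criticality for particular lifts. In \cite{LKB}, ``$2\Rightarrow1$'' is shown to fail for multilinear factorizations, including the Tucker map. In \cite{GPY2}, it is shown to fail for a desingularization of $\cX_r$. The high order saddles of the Tucker map are analyzed in \cite{FG} for teachers with an exact Tucker decomposition. Theorem \ref{thm-main} ranges over all lifts, with any number of parameters. In case (a), it reduces the order required by the Tucker map by a factor of at least two, and shows that no further reduction is possible.

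Anandkumar and Ge \cite{AG} define criticality of order $k$ by requiring that the cost drop by at most $o(\rho^k)$ on a full neighborhood. Theorem \ref{thm-main} also holds with this definition, since it implies ours, and since \eqref{eq-plateau} implies it with $k-1$ in place of $k$. They prove that approximate third order critical points can be found efficiently, whereas the fourth order problem is NP-hard in general. For tensors with three modes, a lift for which third order criticality guarantees stationarity thus exists for every rank $r\geq3$, and none exists for $r=1$ or $r=2$.

\begin{thebibliography}{99}

\bibitem{AG}
A. Anandkumar, R. Ge,
{\em Efficient approaches for escaping higher order saddle points in non-convex optimization}.
Conference on Learning Theory (COLT), 2016.

\bibitem{CGT}
C. Cartis, N.I.M. Gould, Ph.L. Toint,
{\em Second-order optimality and beyond: characterization and evaluation complexity in convexly constrained nonlinear optimization}.
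Found. Comput. Math. {\bf 18} (2018).

\bibitem{CM}
T. Chen, P. Mu\~{n}oz Ewald,
{\em On non-approximability of zero loss global $\cL^2$ minimizers by gradient descent in Deep Learning}.
arXiv preprint (2023).

\bibitem{FG}
A. Frandsen, R. Ge,
{\em Optimization landscape of Tucker decomposition}.
Math. Program. {\bf 193} (2022).

\bibitem{GPY1}
B. Gao, R. Peng, Y.-X. Yuan,
{\em Low-rank optimization on Tucker tensor varieties}.
Math. Program. (2025).

\bibitem{GPY2}
B. Gao, R. Peng, Y.-X. Yuan,
{\em Desingularization of bounded-rank tensor sets}.
arXiv:2411.14093.

\bibitem{HLB}
W. Ha, H. Liu, R. Foygel Barber,
{\em An equivalence between critical points for rank constraints versus low-rank factorizations}.
SIAM J. Optim. {\bf 30} (2020).

\bibitem{LKB}
E. Levin, J. Kileel, N. Boumal,
{\em The effect of smooth parametrizations on nonconvex optimization landscapes}.
Math. Program. {\bf 209} (2025). arXiv:2207.03512.

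\bibitem{TKB}
M. Trager, K. Kohn, J. Bruna,
{\em Pure and spurious critical points: a geometric study of linear networks}.
International Conference on Learning Representations (ICLR), 2020. arXiv:1910.01671.

\end{thebibliography}
\end{document}
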